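# Near-Optimal Convex Bounds on the Softmax Function and the Limits of Robustness Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex bounds on the softmax function are usually compared with one another. This paper compares them with the true robust radius and with all efficient algorithms. Suppose that $K$ logits depend affinely on an $\ell_\infty$-bounded perturbation. We give a semidefinite bound that certifies the robust radius within a factor $(\frac12+o(1))\log K/\log\log K$, for all weights, dimensions and tolerances. Relaxations built from logit intervals, including the exact convex hull, can lose a factor of order $\sqrt K$. Our main result is that the new guarantee is nearly optimal: unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time verifier achieves $(\log K)^{1-\varepsilon}$. Unconditionally, sum-of-squares certificates of level $K^{0.4}$ improve it by at most a constant factor. The guarantee and the hardness result both extend to the weights of a self-attention head in which every token is perturbed.

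## 1 INTRODUCTION

The softmax function produces the class probabilities of a classifier and the attention weights of a transformer. A verifier that reasons about either has to bound it. Wei et al. (2023) derived convex bounds that improve on earlier linear ones, and asked for stronger lower bounds and for a treatment of the bilinear terms in attention. Behind these requests lies a more basic question: how close to the truth can any tractable bound come?

This paper answers the question, up to a factor $(\log K)^{\varepsilon}$, for a softmax whose $K$ logits are affine functions of the perturbation. We measure a verifier by its *ratio*, the worst-case quotient of the true robust radius by the radius it certifies. The properties to be verified are bounds on cross-entropy. They include the confidence of a prediction and the Kullback–Leibler (KL) stability of an attention pattern.

In Section 3, we show that interval-based relaxations have ratio $\Omega(\sqrt K)$, and derive a semidefinite bound ("SDP") with an exponentially smaller ratio. Its ratio is at most $7$ for up to a million logits. Section 4 contains the main result, a nearly matching limit for all polynomial-time verifiers. It holds for linear classifiers whose predicted class does not even change in the input region. These results form the chain

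$$
(\log K)^{1-\varepsilon}\le \operatorname{ratio}(\text{best efficient verifier})\le \operatorname{ratio}(\text{SDP})\le\frac{(\frac12+o(1))\log K}{\log\log K}\ll\frac{\sqrt{K-1}}4\le\operatorname{ratio}(\text{intervals}). \tag{1}
$$

The outer inequalities hold for infinitely many $K$, and the first assumes $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$. Section 5 shows, with no assumption, that $\log K/\log\log K$ is the exact order for the sum-of-squares hierarchy. Section 6 treats uncertainty estimates and self-attention, including its bilinear scores.

### 1.1 Related Work

Shi et al. (2020) and Bonaert et al. (2021) bounded the softmax linearly, and Wei et al. (2023) gave the nonlinear exponential-reciprocal (ER) and log-sum-exp (LSE) bounds. Rezazadeh and Gholami Davoodi (2026) optimize a linear function of the softmax exactly over a box, and name correlated logits as a next step. Ataei (2026a,b) proves that moment relaxations of attention have an error of second order in the radius. The first of these papers also derives a constant-factor hardness result from the query–key product. Our guarantee holds at every scale, and our hardness result needs no such product.

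The convex relaxation barrier of Salman et al. (2019) concerns one family of relaxations. Awasthi et al. (2019) obtained semidefinite guarantees on the radius for quadratic classifiers. Bhaskara and Vijayaraghavan (2011) proved hardness for matrix $p$-norms, each of which involves a single moment. The softmax requires control of all moments up to order $\log K$.

The reduction in Section 4 draws on probabilistically checkable proofs. Hadamard-code tests over linear equations go back to Khot (2001), and Khot and Ponnuswami (2006) combined them with products of linear systems. Samorodnitsky and Trevisan (2009) analyzed hypergraph tests through Gowers norms and identified low-degree polynomials as the obstacle. They overcame it under the Unique Games Conjecture. Chan (2016) did so unconditionally for constant arity, using direct sums and long codes. We need an error of $\exp(-(\log K)^{1-\varepsilon})$, for which long codes are too large, so we give a different construction. Its induction is modeled on the proof that weak mixing implies weak mixing of all orders (Furstenberg, 1977). Section 5 adapts the method of Grigoriev (2001), Schoenebeck (2008) and Tulsiani (2009).

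## 2 PRELIMINARIES

Let the logits be $x=x^0+A\delta$, where $A\in\mathbb R^{K\times d}$ has rows $a_j$ and $\|\delta\|_\infty\le r$. Every zonotope of logits has this form. Write $p(\delta)=\operatorname{softmax}(x)$ and $p^0=p(0)$. Logarithms are natural.

Fix a target distribution $q$, and put $\tilde a_j=a_j-\sum_k q_ka_k$ and $u_j=\|\tilde a_j\|_1$. The perturbation increases the cross-entropy by

$$
\sum_j q_j\log\frac{p_j^0}{p_j(\delta)}=\log M(\delta),\qquad M(\delta):=\sum_j p_j^0e^{\tilde a_j\cdot\delta}. \tag{2}
$$

If $q$ is concentrated on class 1, then $p_1(\delta)=p_1^0/M(\delta)$. If $q=p^0$, then $\log M(\delta)=\mathrm{KL}(p^0\|p(\delta))$.

Assume that some $\tilde a_j\ne0$. For a tolerance $\theta>0$, the *robust radius* is

$$
r^*=\max\{r: M(\delta)\le1+\theta\text{ whenever }\|\delta\|_\infty\le r\}.
$$

A verifier returns a number $\hat r\le r^*$. It has ratio $\lambda$ if always $\hat r\ge r^*/\lambda$. Since $M$ is convex, its maximum over a cube is attained at a corner.

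### 2.1 Basic Bounds

The constant bound of Wei et al. (2023) is $M(\delta)\le\sum_jp_j^0e^{ru_j}$. Each term is at most $1+\theta$ when $r=r^*$. By Jensen's inequality, the sum is therefore at most $(K(1+\theta))^{r/r^*}$ for $r\le r^*$. Hence this bound has ratio at most

$$
1+\frac{\log K}{\log(1+\theta)}. \tag{3}
$$

We measure radii because little can be guaranteed at a fixed radius. Take a graph on $K-1$ vertices with independence number $\alpha$. Give each vertex a logit, and add class 1 with logit zero. For each edge $e$, subtract $(1-\delta_e)\log K$ from one endpoint's logit and $(1+\delta_e)\log K$ from the other's. At a corner of the unit cube, the vertices with logit zero are independent, so $\alpha+1\le1/\min p_1\le\alpha+2$. Approximating $\min p_1$ within $K^{1-\varepsilon}$ is thus NP-hard (Zuckerman, 2007). This argument gives no growing gap in the radius.

## 3 BOUNDS FROM INTERVALS AND SECOND MOMENTS

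### 3.1 Existing Interval-Based Bounds

Let $P_r$ be the polytope defined by the exact ranges, at radius $r$, of all logits $x_j$ and all differences $x_j-x_k$. Call a relaxation *interval-based* if it is a convex set containing $\{(x,\operatorname{softmax}(x)):x\in P_r\}$. The associated verifier minimizes $p_1$ over this set, subject to $x=x^0+A\delta$ and $\|\delta\|_\infty\le r$. This class contains the linear, ER and LSE bounds, their intersections, and the exact convex hull over $P_r$.

**Theorem 1.** *Let $K=2n+1$ with $n$ a power of two. There is an instance with $\theta=2/K$ on which every interval-based verifier has $r^*/\hat r\ge\sqrt{K-1}/4$.*

All proofs are in Appendix A.

### 3.2 New Semidefinite Bounds

**Exponential.** We bound each exponential by the parabola of Bennett (1962) instead of a chord. Let

$$
\kappa(u)=\frac{e^u-1-u}{u^2}=\sum_{i\ge0}\frac{u^i}{(i+2)!}.
$$

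Then $e^z\le1+z+\kappa(u)z^2$ for $|z|\le u$. Summing gives $M(\delta)\le1+\mu\cdot\delta+\delta^\top H(r)\delta$, where

$$
\mu=\sum_jp_j^0\tilde a_j,\qquad H(r)=\sum_jp_j^0\kappa(ru_j)\,\tilde a_j\tilde a_j^\top .
$$

**Quadratic Form.** The matrix $H(r)$ retains the correlations between logits. For $H\succeq0$, define

$$
\operatorname{sdp}(H)=\min\{\operatorname{tr}\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq H\}.
$$

This function is monotone, subadditive and positively homogeneous. It satisfies

$$
\operatorname{sdp}(aa^\top)\le\|a\|_1^2,\qquad \operatorname{sdp}(H)\le\frac\pi2\max_{\|\delta\|_\infty\le1}\delta^\top H\delta. \tag{4}
$$

For the first inequality, take $\Lambda=\|a\|_1\operatorname{diag}(|a|)$. The second is the theorem of Nesterov (1998).

**Softmax.** For an optimal $\Lambda\succeq H(r)$ and $\|\delta\|_\infty\le r$,

$$
M(\delta)\le\overline M(\delta):=1+\mu\cdot\delta-\delta^\top(\Lambda-H(r))\delta+r^2\operatorname{tr}\Lambda .
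$$

The function $\overline M$ is concave, and positive on the cube. When $q$ is concentrated on class 1,

$$
L^{\mathrm{SDP}}(\delta)=p_1^0/\overline M(\delta)
$$

is therefore a convex lower bound on $p_1(\delta)$. It can be imposed together with any earlier bound. In particular, the radius $r$ is certified whenever

$$
B(r):=r\|\mu\|_1+r^2\operatorname{sdp}(H(r))\le\theta. \tag{5}
$$

Since $B(r)/r$ is nondecreasing, bisection and semidefinite programming find the largest such $r$ to any fixed relative accuracy in polynomial time. We omit this accuracy from the ratios.

**Theorem 2.** *Let $\lambda_K$ be the least integer $\lambda\ge4$ with $(\lambda^2/\pi)^{\lambda-1}\ge8K$. For every instance and every $\theta>0$, condition (5) holds for all $r\le r^*/\lambda_K$.*

Here $\lambda_K=(\frac12+o(1))\log K/\log\log K$. Numerically, $\lambda_K\le5$ for $K\le500$ and $\lambda_K\le7$ for $K\le10^6$.

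## 4 LIMITS FOR ALL EFFICIENT VERIFIERS

We build a classifier from a list of vectors $a_2,\dots,a_K$. Set $a_1=0$ and $x_j^0=0$ for $j\ge2$. Choose an integer $x_1^0$ such that $\beta=(K-1)e^{-x_1^0}$ lies in $[1/1200,1/400]$. Then

$$
p_1(\delta)=\frac1{1+\beta R(\delta)},\qquad R(\delta)=\frac1{K-1}\sum_{j\ge2}e^{a_j\cdot\delta}. \tag{6}
$$

Thus $R\le4$ implies $p_1\ge0.99$, and $R\ge10^6$ implies $p_1\le0.01$.

Each $a_j\cdot\delta$ will be a sum of $Q^2$ signed coordinates of $\delta$, divided by $Q$, where $Q$ is nearly $\log K$. In robust instances, at every corner $\delta$, the terms of a random logit will look independent up to an error $e^{-Q}$. In fragile instances, some corner will make them all agree with a much larger probability.

**Linear Equations.** We start from a system of equations $X_{i_1}+X_{i_2}+X_{i_3}=b$ over $\mathbb F_2$, with $n$ variables and polynomially many equations. Harsha et al. (2019) proved that, for every constant $c_0$, it is NP-hard under randomized polynomial-time reductions to distinguish two cases:

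- YES: some assignment violates at most a fraction $(\log n)^{-c_0}$ of the equations.
- NO: every assignment violates at least one third of the equations.

Fix an even constant $D\ge4$, take $n$ large, and set

$$
t=\lceil\log^2n\rceil,\quad \ell=t^{2^D},\quad Q=\ell^{D/2},\quad S=Q\ell,\quad s_\nu=S/t^{2^{\nu-1}-2}\quad(2\le\nu\le D).
$$

These are integers of size polylogarithmic in $n$. Choose $c_0$ so that $(\log n)^{-c_0}\le1/(4S)$.

**Words.** Let $\mathcal V$ be the $\mathbb F_2$-vector space whose basis consists of the words of length less than $D$ over $[n]$. The empty word $\varnothing$ is a basis vector and differs from $0$. A word stands for the product of its variables, so $\varnothing$ stands for $1$. Call $f:\mathcal V\to[-1,1]$ *odd* if $f(v+\varnothing)=-f(v)$ for all $v$.

**Charts.** A chart of level $\nu$ is a random map $\iota_\nu:\mathbb F_2^{m_\nu}\to\mathcal V$, together with a word $w_c$ for each coordinate $c$. At level 1, set $m_1=1$, $w_1=\varnothing$ and $\iota_1(g)=g\varnothing$.

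To pass from level $\nu-1$ to level $\nu$, independently draw, for $j=1,\dots,s_\nu$, a uniform coordinate $c_j\in[m_{\nu-1}]$ and a uniform equation $e_j=(i_1,i_2,i_3,b_j)$. Add two coordinates $z_j=(z_j',z_j'')$, with the concatenated words $w_{c_j}i_1$ and $w_{c_j}i_2$. Define

$$
v_j(0,0)=0,\quad v_j(1,0)=w_{c_j}i_1,\quad v_j(0,1)=w_{c_j}i_2,\quad v_j(1,1)=w_{c_j}i_3 .
$$

With $\mathbf 1_c$ denoting a unit vector, set

$$
\iota_\nu(g,z)=\iota_{\nu-1}\Big(g+\sum_jb_jz_j'z_j''\,\mathbf 1_{c_j}\Big)+\sum_jv_j(z_j). \tag{7}
$$

A chart of level $D$ uses at most $2S$ equations, and $m_D\le3S$.

Each new pair of coordinates encodes an equation multiplied by the monomial $w_{c_j}$. An assignment satisfying the sampled equations therefore induces a linear function on the chart. In the NO case, level 2 prevents $f\circ\iota_2$ from correlating with linear functions, but quadratic functions survive. Their derivatives are characters, and the next level attaches a copy of the unsatisfiable system to the coordinates on which a character is nonzero. Each level thus excludes one more degree. The Gowers norm $U^\nu$, recalled in Appendix A.3, makes this precise.

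**Lemma 1.** *In the NO case, for $2\le\nu\le D$ and every odd $f$,*

$$
\mathbb E\,\|f\circ\iota_\nu\|_{U^\nu}^{2^\nu}\le\varepsilon_\nu:=\exp\big(-S/t^{2^\nu-3}\big).
$$

**Logits.** Draw a chart $\iota_D$ and independent uniform vectors $g_i^k\in\mathbb F_2^{m_D}$ for $k\in[D]$ and $i\in[\ell]$. Form the sum of $\ell^D=Q^2$ terms

$$
Z(f)=\frac1Q\sum_{i\in[\ell]^D}f\big(\iota_D(g^1_{i_1}+\dots+g^D_{i_D})\big). \tag{8}
$$

Introduce one coordinate of $\delta$ for each pair $\{v,v+\varnothing\}$ that can occur in (8). It holds the value of $f$ on one member of the pair, and its negative is the value on the other. Set $f=0$ on unused pairs. Then $Z$ is linear in $\delta$. All outcomes of the random choices are equally likely, and we create one logit for each. Hence $R(\delta)=\mathbb E\,e^{Z(f)}$.

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard under randomized quasi-polynomial-time reductions to distinguish the following cases for a linear softmax classifier with $K$ classes and rational weights:*

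- *Robust: $p_1(\delta)\ge0.99$ whenever $\|\delta\|_\infty\le1$.*
- *Fragile: $p_1(\delta)\le0.01$ for some $\delta$ with $\|\delta\|_\infty\le(\log K)^{-(1-\varepsilon)}$.*

*In both cases, $p_1(0)\ge0.99$ and class 1 has the largest logit throughout the unit cube. Consequently, no polynomial-time verifier has ratio $(\log K)^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$.*

The last statement already holds for the property $p_1\ge1/2$, where $\theta$ is close to 1. By (3), at such tolerances no efficient verifier improves the worst-case ratio of the constant bound by a factor $(\log K)^{\varepsilon}$.

## 5 LIMITS FOR SUM-OF-SQUARES BOUNDS

For a strong family of convex relaxations, the remaining gap can be closed. The *level-$T$ verifier* certifies $r$ if the function $\xi\mapsto1+\theta-M(r\xi)$ on $\{\pm1\}^d$ is a sum of squares of polynomials of degree at most $T$.

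Every nonnegative function of at most $T$ coordinates is such a square. Suppose that each $\tilde a_j$ has at most $T$ nonzero entries. Then the parabolic bounds are available at level $T$, as are $1\pm\xi_i\ge0$ and $\xi^\top(\Lambda-H(r))\xi\ge0$. On these instances the level-$T$ verifier is at least as strong as (5).

**Theorem 4.** *For infinitely many $K$, there is a classifier of the form (6), with $O(\log^2K)$ nonzero weights per logit, such that $p_1\ge0.99$ on the unit cube, but the level-$\lceil K^{0.4}\rceil$ verifier certifies $p_1\ge1/2$ only for $r=O(\log\log K/\log K)$.*

## 6 APPLICATIONS TO ROBUSTNESS VERIFICATION

### 6.1 Predictive Uncertainty Estimation

When $q$ is concentrated on the true label, (2) is the increase in negative log-likelihood, one of the scores verified by Wei et al. (2023). Theorem 2 applies directly to multinomial logistic regression. For a deeper network, it applies to any zonotope enclosing the logits, and the ratio is then relative to that enclosure. Theorem 3 applies to every model class that contains linear classifiers, including deep ensembles.

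### 6.2 Self-Attention Mechanisms

Consider tokens $\tau_1,\dots,\tau_K\in\mathbb R^d$, a score matrix $W$ and a query position $i$. Every token, including the query, receives a perturbation with $\|\delta_j\|_\infty\le r$. The attention pattern $p$ is the softmax of the scores $(\tau_i+\delta_i)^\top W(\tau_j+\delta_j)$. Let $r^*_{\rm att}$ be the largest radius on which $\mathrm{KL}(p^0\|p)\le\log(1+\theta)$.

The $j$th score changes by

$$
\delta_i^\top W\tau_j+\tau_i^\top W\delta_j+\delta_i^\top W\delta_j. \tag{9}
$$

Let $G$ have rows $(W\tau_j)^\top$. Grothendieck's inequality yields, in polynomial time, a number $\Gamma$ with $\|W\|_{\infty\to1}\le\Gamma\le2\|W\|_{\infty\to1}$ (Alon and Naor, 2006). The score changes lie in the zonotope

$$
\mathcal Z(r)=\big\{G\delta+\zeta:\ \|\delta\|_\infty\le r,\ \|\zeta\|_\infty\le r\|W^\top\tau_i\|_1+r^2\Gamma\big\}.
$$

We write $\mathcal Z(r)$ as a linear image of a unit cube and apply (5) at radius 1 with $q=p^0$.

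**Theorem 5.** *This test is sound and accepts every $r\le r^*_{\rm att}/(4\lambda_K)$. For every $\varepsilon>0$, no polynomial-time verifier for $r^*_{\rm att}$ has ratio $(\log K)^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$.*

Taking the minimum over queries and heads gives the same ratio for all attention patterns of a layer.

## 7 CONCLUSION

Under the stated complexity assumption, the best ratio for verifying a softmax layer grows as the first power of $\log K$, up to lower-order factors. An explicit convex bound attains this rate, and polynomial levels of the sum-of-squares hierarchy improve it by only a constant. These are worst-case results, and the bound has not been evaluated on trained networks. Open questions include the exact lower-order factor for general algorithms, the best ratio for Euclidean perturbations, and guarantees that include the multiplication by attention values.

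## References

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026a.

M. Ataei. Conic programming for transformer certification. arXiv:2612.50919, 2026b.

P. Awasthi, A. Dutta, and A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. *NeurIPS*, 2019.

G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.*, 1962.

A. Bhaskara and A. Vijayaraghavan. Approximating matrix $p$-norms. *SODA*, 2011.

G. Bonaert, D. Dimitrov, M. Baader, and M. Vechev. Fast and precise certification of transformers. *PLDI*, 2021.

S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 2016.

H. Furstenberg. Ergodic behavior of diagonal measures and a theorem of Szemerédi on arithmetic progressions. *J. Analyse Math.*, 1977.

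D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.

P. Harsha, S. Khot, E. Lee, and D. Thiruvenkatachari. Improved 3LIN hardness via linear label cover. *APPROX/RANDOM*, 2019.

S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. *FOCS*, 2001.

S. Khot and A. K. Ponnuswami. Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. *ICALP*, 2006.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

N. Rezazadeh and A. Gholami Davoodi. Vertex-Softmax: Tight transformer verification via exact softmax optimization. arXiv:2605.10974, 2026.

H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.

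A. Samorodnitsky and L. Trevisan. Gowers uniformity, influence of variables, and PCPs. *SIAM J. Comput.*, 2009.

G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

Z. Shi, H. Zhang, K.-W. Chang, M. Huang, and C.-J. Hsieh. Robustness verification for transformers. *ICLR*, 2020.

T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. *STOC*, 2009.

D. Wei, H. Wu, M. Wu, P.-Y. Chen, C. Barrett, and E. Farchi. Convex bounds on the softmax function with applications to robustness verification. *AISTATS*, 2023.

D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

## A PROOFS

### A.1 Proof of Theorem 1

Let $h_1,\dots,h_n$ be the rows of a $\pm1$ Hadamard matrix. Take $x^0=0$ and $a_1=0$, and let the other rows be the vectors $\pm h_i$. If $\|\delta\|_\infty\le1/n$, then $\sum_i(h_i\cdot\delta)^2=n\|\delta\|_2^2\le1$. Since $\cosh z-1\le z^2$ on $[-1,1]$,

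$$
M(\delta)=1+\frac2K\sum_i\big(\cosh(h_i\cdot\delta)-1\big)\le1+\frac2K .
$$

Hence $r^*\ge1/n$.

Let $v$ be $0$ on class 1, $rn/2$ on the classes $h_i$, and $-rn/2$ on the classes $-h_i$. Distinct rows of $A$ are at $\ell_1$ distance at least $n$, so $\pm v\in P_r$. Both points give $p_1=1/(1+2n\cosh(rn/2))$. By convexity, the relaxation admits this value at $x=0$. Certification thus requires $n(\cosh(rn/2)-1)\le1$. This forces $rn\le\sqrt{8/n}=4/\sqrt{K-1}$. ∎

### A.2 Proof of Theorem 2

Rescale so that $r^*=1$. Since $B$ is nondecreasing, it suffices to treat $r=1/\lambda$, where $\lambda=\lambda_K$.

From $M(\delta)\ge1+\mu\cdot\delta$ we get $\|\mu\|_1\le\theta$, so $r\|\mu\|_1\le\theta/4$. Averaging $M(\delta)$ and $M(-\delta)$ gives $\sum_jp_j^0(\cosh(\tilde a_j\cdot\delta)-1)\le\theta$ on the unit cube. Therefore

$$
\max_{\|\delta\|_\infty\le1}\sum_jp_j^0(\tilde a_j\cdot\delta)^2\le2\theta,\qquad p_j^0(\cosh u_j-1)\le\theta\quad\text{for all }j. \tag{10}
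$$

Split $H(r)$ at the threshold $U=\lambda\log(8K)/(\lambda-1)$, and use the subadditivity of $\operatorname{sdp}$.

For $u_j\le U$ we have $\kappa(ru_j)\le e^{U/\lambda}/2$. By (4) and (10), these terms together contribute to $B(r)$ at most

$$
\frac1{\lambda^2}\cdot\frac{e^{U/\lambda}}2\cdot\frac\pi2\cdot2\theta=\frac{\pi(8K)^{1/(\lambda-1)}}{2\lambda^2}\,\theta\le\frac\theta2 .
$$

For $u_j>U$, put $v=u_j/\lambda$. By (4) and (10), the $j$th term contributes at most

$$
p_j^0(e^v-1-v)\le2p_j^0(\cosh v-1)\le2\theta\,\frac{\cosh v-1}{\cosh u_j-1}\le2\theta e^{v-u_j}\le\frac\theta{4K}.
$$

The third inequality uses $\cosh z-1=e^z(1-e^{-z})^2/2$. There are at most $K$ such terms, so $B(r)\le\theta/4+\theta/2+\theta/4=\theta$. ∎

### A.3 Proof of Lemma 1

**Gowers Norms.** For $F:\mathbb F_2^m\to\mathbb R$, let $\widehat F(\chi)=\mathbb E_gF(g)(-1)^{\chi\cdot g}$. For a tuple $h=(h_1,\dots,h_k)$, let

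$$
\partial_hF(g)=\prod_{I\subseteq[k]}F\Big(g+\sum_{i\in I}h_i\Big),\qquad \|F\|_{U^k}^{2^k}=\mathbb E_{g,h}\,\partial_hF(g).
$$

We use four facts. The first three are standard (Tao and Vu, 2006, Chapter 11).

**(G1)** $\|F\|_{U^\nu}^{2^\nu}=\mathbb E_h\sum_\chi\widehat{\partial_hF}(\chi)^4$, where $h$ is a uniform $(\nu-2)$-tuple.

**(G2)** On a product of two spaces, $\|F\|_{U^k}^{2^k}\le\mathbb E_z\|F(\cdot,z)\|_{U^k}^{2^k}$. This is the Gowers–Cauchy–Schwarz inequality in the first variable, followed by the AM–GM inequality.

**(G3)** If $|B_k|\le1$ and $B_k(g^1,\dots,g^D)$ does not depend on $g^k$, then $|\mathbb E\,F(g^1+\dots+g^D)\prod_kB_k|\le\|F\|_{U^D}$. This follows from $D$ applications of Cauchy–Schwarz.

**(G4)** For $\nu\ge3$, a fixed $\chi$ and a uniform $(\nu-2)$-tuple $h$, we have $\mathbb E_h\widehat{\partial_hF}(\chi)^2\le\|F\|_{U^{\nu-1}}^{2^{\nu-1}}$.

To prove (G4), let $F'$ be the derivative of $F$ in the first $\nu-3$ directions. By Parseval's identity, the average over the last direction equals $\sum_\psi\widehat{F'}(\psi)^2\widehat{F'}(\psi+\chi)^2$. This is at most $\sum_\psi\widehat{F'}(\psi)^4$, and (G1) finishes the proof.

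**One Equation.** Fix $\nu$, and write $m=m_{\nu-1}$ and $s=s_\nu$. For a coordinate $c$ and an equation $e=(i_1,i_2,i_3,b)$, let $y(c,e,z)$ be $\bot,(c,i_1),(c,i_2),(c,i_3)$ for $z=(0,0),(1,0),(0,1),(1,1)$, respectively. Give the set of these labels the distribution of $y(c,e,z)$ for uniform $c,e,z$.

For $\alpha\in\mathbb F_2^m$ and a real function $\varphi$ of the label, define

$$
\mathcal T_\alpha\varphi(c,e,\gamma)=\mathbb E_z(-1)^{\gamma\cdot z+\alpha_cbz'z''}\varphi(y(c,e,z)),\qquad\gamma\in\mathbb F_2^2 .
$$

On the output, use the uniform measure in $(c,e)$ and the counting measure in $\gamma$. With $|\alpha|$ the Hamming weight, we claim that

$$
\|\mathcal T_\alpha\varphi\|_4^4\le\Big(1-\frac{|\alpha|}{56m}\Big)\|\varphi\|_4^4. \tag{11}
$$

For given $(c,e)$, put

$$
\phi_0=\varphi(\bot),\quad\phi_1=\varphi(c,i_1),\quad\phi_2=\varphi(c,i_2),\quad\phi_3=(-1)^{\alpha_cb}\varphi(c,i_3).
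$$

Let $\Sigma=\sum_k\phi_k^4$ and $\Pi=\prod_k\phi_k$. Counting the quadruples in $\mathbb F_2^2$ with sum zero gives

$$
64\sum_\gamma\mathcal T_\alpha\varphi(c,e,\gamma)^4=\Sigma+6\sum_{k<k'}\phi_k^2\phi_{k'}^2+24\Pi .
$$

Since $\|\varphi\|_4^4=\mathbb E\,\Sigma/4$, it follows that

$$
64\big(\|\varphi\|_4^4-\|\mathcal T_\alpha\varphi\|_4^4\big)=\mathbb E\Big[3\sum_{k<k'}(\phi_k^2-\phi_{k'}^2)^2+6(\Sigma-4\Pi)\Big]. \tag{12}
$$

We always have $\Sigma-4\Pi\ge0$, and $\Sigma-4\Pi\ge\phi_0^4$ when $\Pi\le0$. Suppose $\alpha_c=1$, and consider the assignment with $X_i=1$ exactly when $\phi_0\,\varphi(c,i)<0$. Every equation that it violates has $\Pi\le0$. In the NO case, $\Pi\le0$ therefore has probability at least $\sigma:=|\alpha|/(3m)$.

Put $\Delta=\mathbb E\sum_{k=1}^3(\phi_k^2-\phi_0^2)^2$. Then (12) is at least $3\Delta+6\sigma\phi_0^4$. On the other hand, $\phi_k^4\le2\phi_0^4+2(\phi_k^2-\phi_0^2)^2$ gives $4\|\varphi\|_4^4\le7\phi_0^4+2\Delta$. Hence (12) is at least $(24\sigma/7)\|\varphi\|_4^4$, which proves (11).

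For a function of $k$ independent labels, we can apply (11) to one label at a time with the others fixed. Thus $\mathcal T_\alpha^{\otimes k}$ satisfies (11) with the factor raised to the power $k$.

**Characters of Large Weight.** Let $F=f\circ\iota_\nu$. Write its characters as $(\alpha,\gamma)$, with $\alpha$ dual to $g$ and $\gamma$ dual to $z$. For $1\le w\le m$, we show that

$$
\mathbb E\,\mathbb E_h\sum_{|\alpha|\ge w}\sum_\gamma\widehat{\partial_hF}(\alpha,\gamma)^4\le\exp\Big(-\frac{ws}{56\cdot4^{\nu-2}m}\Big), \tag{13}
$$

where $h$ is a uniform $(\nu-2)$-tuple, independent of the chart.

Let $J$ be the set of $j\in[s]$ for which every vector of $h$ vanishes on the pair $z_j$. Condition on $h$, on the chart of level $\nu-1$, and on $(c_j,e_j)$ for $j\notin J$. For $j\in J$, all factors of $\partial_hF$ see the same $z_j$. By (7),

$$
\partial_hF(g,z)=\Phi\Big(g+\sum_{j\in J}b_jz_j'z_j''\mathbf 1_{c_j},\ (z_j)_{j\notin J};\ \big(y(c_j,e_j,z_j)\big)_{j\in J}\Big),
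$$

where $|\Phi|\le1$ and $\Phi$ is determined by the conditioning.

Let $\Phi_{\alpha,\gamma'}$ be the Fourier coefficient of $\Phi$ in its first two arguments. It is a function of the labels. A shift of $g$ multiplies this coefficient by a sign, so

$$
\widehat{\partial_hF}\big(\alpha,\gamma',(\gamma_j)_{j\in J}\big)=\big(\mathcal T_\alpha^{\otimes J}\Phi_{\alpha,\gamma'}\big)\big((c_j,e_j,\gamma_j)_{j\in J}\big).
$$

The pairs $(c_j,e_j)$ with $j\in J$ are still independent and uniform. The conditional expectation of the sum in (13) is therefore at most

$$
\Big(1-\frac w{56m}\Big)^{|J|}\sum_{\alpha,\gamma'}\|\Phi_{\alpha,\gamma'}\|_4^4\le\Big(1-\frac w{56m}\Big)^{|J|}.
$$

The last step is Parseval's identity for each value of the labels. Each $j$ belongs to $J$ independently with probability $4^{-(\nu-2)}$. Averaging over $J$ gives (13).

**Induction.** For $\nu=2$ we have $m=1$, and oddness makes all coefficients with $\alpha=0$ vanish. By (G1) and (13) with $w=1$, the expectation in the lemma is at most $e^{-S/56}\le\varepsilon_2$.

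Let $\nu\ge3$. For fixed $z$, the function $F(\cdot,z)$ is a translate of $f_v\circ\iota_{\nu-1}$, where $v=\sum_jv_j(z_j)$ and $f_v=f(\cdot+v)$ is odd. The element $v$ is a sum of at most $s$ words, so it lies in a fixed set of size at most $(n+1)^{Ds}$. We apply (G2), bound the term for $v$ by the sum over this set, and use the induction hypothesis for each $f_v$. This gives

$$
\mathbb E\|F\|_{U^{\nu-1}}^{2^{\nu-1}}\le(n+1)^{Ds}\varepsilon_{\nu-1}=(n+1)^{Ds}e^{-ts}.
$$

At most $(4(m+1))^s$ characters have $|\alpha|<s$. All Fourier coefficients of $\partial_hF$ are at most 1 in absolute value. By (G4), the expected contribution of these characters to (G1) is at most

$$
\big(4(m+1)(n+1)^D\big)^se^{-ts}\le e^{-ts/2}\le\varepsilon_\nu/2 .
$$

Here we used $t\ge\log^2n$ and the fact that $n$ is large.

For the remaining characters, apply (13) with $w=s$. Since $m\le3S$ and $s^2/S=S/t^{2^\nu-4}$, they contribute at most

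$$
\exp\Big(-\frac t{168\cdot4^{\nu-2}}\cdot\frac S{t^{2^\nu-3}}\Big)\le\varepsilon_\nu/2 .
$$

Adding the two contributions proves the lemma. ∎

### A.4 Proof of Theorem 3

**Size.** Choose an even $D\ge\max\{4,6/\varepsilon\}$. There are $\exp(O(S\log n))$ charts and $2^{m_DD\ell}$ choices of the vectors $g_i^k$. Thus

$$
Q\le\log(K-1)=O(S\ell)=O(\ell^{D/2+2}),\qquad d\le KQ^2 .
$$

The classifier can be written down in quasi-polynomial time. We have $R(0)=1$. On the unit cube, $|Z|\le Q<x_1^0$, so class 1 has the largest logit.

**NO Implies Robust.** By convexity, it suffices to consider a corner $\delta$. Then $F=f\circ\iota_D$ takes the values $\pm1$. Let $Y_i=F(g_{i_1}^1+\dots+g_{i_D}^D)$ be the terms of (8).

Fix the chart, a nonempty set $I\subseteq[\ell]^D$ and an element $i\in I$. Condition on all vectors except $g_{i_1}^1,\dots,g_{i_D}^D$. Every other term $Y_{i'}$ omits at least one of these $D$ vectors. By (G3),

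$$
\Big|\mathbb E\prod_{i'\in I}Y_{i'}\Big|\le\|F\|_{U^D}.
$$

By Lemma 1 and Jensen's inequality, the right side has mean at most $\varepsilon_D^{1/2^D}=\exp(-Qt^3/2^D)\le e^{-Q}$ over the charts.

Now expand $e^Z=\prod_i\big(\cosh(1/Q)+Y_i\sinh(1/Q)\big)$. Its coefficients are nonnegative and sum to $e^Q$. Hence

$$
R(\delta)\le\cosh(1/Q)^{Q^2}+e^Qe^{-Q}\le e^{1/2}+1<4 .
$$

**YES Implies Fragile.** Let $X$ be the nearly satisfying assignment. Let $\operatorname{val}:\mathcal V\to\mathbb F_2$ be the linear map that sends each word to the product of its variables under $X$. Then $f=(-1)^{\operatorname{val}}$ is odd and defines a corner $\xi$.

With probability at least $1/2$, $X$ satisfies all equations of the chart. In that case,

$$
\operatorname{val}(\iota_\nu(g))=\sum_cg_c\operatorname{val}(w_c)\qquad\text{for every }\nu .
$$

This follows by induction from (7), because $X_{i_3}+b_j=X_{i_1}+X_{i_2}$ implies

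$$
b_jz_j'z_j''\operatorname{val}(w_{c_j})+\operatorname{val}(v_j(z_j))=z_j'\operatorname{val}(w_{c_j}i_1)+z_j''\operatorname{val}(w_{c_j}i_2).
$$

With further probability at least $2^{-D\ell}$, all vectors $g_i^k$ lie in the kernel of the linear function $\operatorname{val}\circ\iota_D$. Then $Z(f)=Q$. For $r=D\ell/Q$ and large $n$, we obtain

$$
R(r\xi)\ge2^{-D\ell-1}e^{D\ell}\ge10^6 .
$$

Finally, $r=D\ell^{-(D/2-1)}$ and $(D/2-1)/(D/2+2)>1-\varepsilon$. Hence $r\le(\log K)^{-(1-\varepsilon)}$ for large $n$.

**Verifiers.** For the property $p_1\ge1/2$, the robust case has $r^*\ge1$, and the fragile case has $r^*<(\log K)^{-(1-\varepsilon)}$. A verifier with ratio $(\log K)^{1-\varepsilon}$ would distinguish them. ∎

### A.5 Proof of Theorem 4

**Instance.** Let $d$ be large, and let $k=2^l-1$ be the largest number of this form with $\sqrt k\le(\log d)/10$. Draw $N=\lceil d^{1.1}\rceil$ independent clauses. A clause consists of independent uniform literals $Y_\omega\in\{\pm\xi_1,\dots,\pm\xi_d\}$, one for each nonzero $\omega\in\mathbb F_2^l$. For each clause and each $\gamma\in\mathbb F_2^l$, create the logit

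$$
k^{-1/2}\sum_\omega(-1)^{\gamma\cdot\omega}Y_\omega .
$$

Then $K=N(k+1)+1\le d^{1.2}$ and $\sqrt k=\Theta(\log K)$. Put $T=\lceil K^{0.4}\rceil$, so that $k\le T$ and $2T\le\sqrt d/4$.

**Robustness.** At a fixed corner $\xi$, $R(\xi)$ is an average of $N$ independent variables $V$, one per clause. Each lies in $[0,d^{0.1}]$ and has mean at most $\sqrt e$. By convexity, $\mathbb E\exp(V/d^{0.1})\le\exp((e-1)\sqrt e/d^{0.1})$. Since $(e-1)\sqrt e<3$, Markov's inequality gives $\Pr[R(\xi)>4]\le e^{-d}$. A union bound over the corners shows that $R\le4$ on the unit cube with probability $1-o(1)$.

**Expansion.** The number of *repeats* in a set of $s$ clauses is $ks$ minus the number of distinct variables in them. For $s\le\sqrt d$, the probability that some $s$ clauses have at least $5s/4$ repeats is at most

$$
\Big(\frac{eN}s\Big)^s\Big(\frac{ek^2s}d\Big)^{5s/4}\le\big(O(k^{5/2}d^{-1/40})\big)^s .
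$$

The sum over $s$ is $o(1)$. Fix a robust instance with no such set.

**No Narrow Contradiction.** Take as axioms the equations $\prod_{\omega\in I}Y_\omega=1$, for each clause and each set $I$ with $\sum_{\omega\in I}\omega=0$. A nonempty such set has at least three elements. A derivation repeatedly multiplies two equations, using $\xi_i^2=1$. Its width is the largest number of variables in any of its equations.

Every derived equation is a product of one axiom from each clause. Define its cost as the number of these axioms with $I\ne\emptyset$. Cost is subadditive, and an equation of cost zero is $1=1$. An equation of cost $1\le s\le\sqrt d$ has more than $3s-2(5s/4)=s/2$ variables.

Thus $1=-1$ must have cost greater than $\sqrt d$. Any derivation of it contains an equation with cost in $(\sqrt d/2,\sqrt d]$, and so has width greater than $\sqrt d/4\ge2T$.

**Dual Functional.** For a monomial $\xi^P$, set $\widetilde{\mathbb E}\,\xi^P=\pm1$ if $\xi^P=\pm1$ has a derivation of width at most $2T$. Otherwise set it to zero, and extend linearly. This is well defined because there is no narrow contradiction, and $\widetilde{\mathbb E}\,1=1$.

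On sets of size at most $T$, the relation $\widetilde{\mathbb E}\,\xi^P\xi^{P'}\ne0$ is an equivalence relation. Within a class with representative $P_0$, we have $\widetilde{\mathbb E}\,\xi^P\xi^{P'}=\sigma_P\sigma_{P'}$, where $\sigma_P=\widetilde{\mathbb E}\,\xi^P\xi^{P_0}$. Hence $\widetilde{\mathbb E}$ is nonnegative on squares of polynomials of degree at most $T$.

For one clause, the average of the products $\prod_{\omega\in I}Y_\omega$ over its axioms is the indicator that, for some $\gamma$, $Y_\omega=(-1)^{\gamma\cdot\omega}$ for all $\omega$. This indicator has $\widetilde{\mathbb E}$-value 1. At radius $r$, the clause's average exponential is at least $e^{r\sqrt k}/(k+1)$ times the indicator. The difference is a nonnegative function of at most $k$ variables, and hence a square. Therefore

$$
\widetilde{\mathbb E}\,R(r\xi)\ge\frac{e^{r\sqrt k}}{k+1}.
$$

A level-$T$ certificate for $p_1\ge1/2$ expresses $1-\beta R(r\xi)$ as a sum of squares. It thus forces $e^{r\sqrt k}\le1200(k+1)$, that is, $r=O(\log\log K/\log K)$. ∎

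### A.6 Proof of Theorem 5

**Guarantee.** Soundness follows from (9) and (5). Let $C$ be the set of score changes $z$ with

$$
\mathrm{KL}\big(p^0\,\|\operatorname{softmax}(x^0+z)\big)\le\log(1+\theta).
$$

This set is convex, contains $0$, and is invariant under adding a constant to all scores. Suppose that the property holds at radius $\rho$, so that $C$ contains every vector (9) attainable at that radius. Put $\rho_1=\rho\|W^\top\tau_i\|_1$ and $\rho_2=\rho^2\|W\|_{\infty\to1}$. We identify three subsets of $C$.

1. Take all $\delta_j$ equal to $\delta$. Then (9) is $G\delta$ plus a constant, so $G\delta\in C$ whenever $\|\delta\|_\infty\le\rho$.

2. Take $\delta_i=0$. The $i$th entry is zero, and the others range independently over $[-\rho_1,\rho_1]$. By invariance, $C$ contains the centered cube of half-width $\rho_1/2$.

3. Averaging (9) over a perturbation and its negative shows that $(\delta_i^\top W\delta_j)_j\in C$. Choose $\delta_i=\rho\xi/2$, where the sign vector $\xi$ maximizes $\|W^\top\xi\|_1$. The $i$th entry has absolute value at most $\rho_2/4$, and the others range independently over $[-\rho_2/2,\rho_2/2]$. By invariance, $C$ contains the centered cube of half-width $\rho_2/8$.

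For $r\le\rho/(4\lambda_K)$, these inclusions and $\Gamma\le2\|W\|_{\infty\to1}$ give

$$
\lambda_K\mathcal Z(r)\subseteq\Big(\frac14+\frac12+\frac1{\lambda_K}\Big)C\subseteq C .
$$

The affine instance describing $\mathcal Z(r)$ therefore has robust radius at least $\lambda_K$. By Theorem 2, the test accepts.

**Hardness.** Use the vectors $a_j$ of Section 4. By (7), $\iota_D(g+\mathbf 1_1)=\iota_D(g)+\varnothing$. Adding $\mathbf 1_1$ to every vector $g_i^1$ thus negates (8), so $\sum_ja_j=0$.

Take $W=I/(2d)$ and $\tau_j=2d\,a_j$, with query $\tau_1=0$. The nominal pattern is uniform. At radii up to 1, the $j$th score differs from $a_j\cdot\delta_1$ by at most $1/2$. Consequently,

$$
\Big|\mathrm{KL}(p^0\|p)-\log\frac{1+(K-1)R(\delta_1)}K\Big|\le1 .
$$

In the NO case, the divergence is at most $\log4+1<3$ on the unit cube. In the YES case, it exceeds $3$ at some perturbation of size at most $(\log K)^{-(1-\varepsilon)}$. Taking $\log(1+\theta)=3$ completes the reduction. ∎
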